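# Generalized Inverses of Singular Systems Below the Nested-Dissection Bound in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct compact approximate generalized inverses of sparse matrices with arbitrary entries and arbitrary rank. Let $A$ be a real $n\times n$ matrix and let $m=n+\operatorname{nnz}(A)$. Suppose we are given bounds on its nonzero singular values and an ordering showing that its bipartite graph has pathwidth less than $w$. In $\tilde O(mw)$ expected operations, we build an operator that approximates $A^+$ to any prescribed accuracy and is applied in $\tilde O(m+w\sqrt m)$ operations. Neither count depends on the accuracy, the condition number, or the null-space dimension. On well-shaped three-dimensional meshes, the storage and the cost per right-hand side are $\tilde O(n^{7/6})$, compared with $O(n^{4/3})$ for nested dissection. On planar meshes they are $O(n)$. The exponent $4/3$ can also be lowered without approximation: over any field, every matrix with a bounded stencil on a cubic grid has an exact generalized inverse that is applied in $n^{4/3-1/135+o(1)}$ operations. All counts refer to exact arithmetic, and no floating-point stability is claimed.

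## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be a sparse matrix of rank $r\ge1$. We do not assume symmetry, definiteness, or any bound on the nullity $n-r$. For right-hand sides $b$ that need not lie in the range $\mathcal R(A)$, we seek the pseudoinverse solution
$$
x_{\rm PI}=A^+b. \tag{1.1}
$$
Rectangular problems are included by adding zero rows or columns.

Jiao and Chen [12] approached this problem through *generalized inverses*, the matrices $G$ with $AGA=A$. Used as a right preconditioner, such a matrix makes GMRES solve a consistent system in one step. They call $G$ an *$\epsilon$-accurate approximate generalized inverse* (AGI) if
$$
\left\|X^{-1}AGX-\begin{bmatrix}I_r&\\&0\end{bmatrix}\right\|\le\epsilon<1 \tag{1.2}
$$
for a nonsingular $X$ whose first $r$ columns span $\mathcal R(A)$. They call it *stable* if $\kappa(X)$ is moderate. Their hybrid incomplete factorization (HIF) consists of a multilevel incomplete LU factorization and a dense factorization of the final Schur complement.

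That work leaves the cost of an AGI open. Its convergence result requires sufficiently little dropping, and so gives no bound on the fill below that of a complete factorization. The final Schur complement may be large. Moreover, its pseudoinverse solver, PIPIT, computes null vectors one at a time and is efficient only when the nullity is small.

We ask how small an accurate AGI can be when only the sparsity pattern is restricted. The main test case is a three-dimensional mesh, for which nested dissection needs $O(n^{4/3})$ storage and work per right-hand side [11, 16]. To our knowledge, no smaller exponent has been published for arbitrary coefficients, even for nonsingular matrices. We prove two results.

1. Let $m=n+\operatorname{nnz}(A)$. Given an ordering of width $w$ and bounds on the nonzero singular values, we construct in $\tilde O(mw)$ expected operations an arbitrarily accurate approximation to $A^+$ that is applied in $\tilde O(m+w\sqrt m)$ operations (Theorem 3.1). It satisfies (1.2) with $\kappa(X)=1$. On well-shaped three-dimensional meshes, the two costs are $\tilde O(n^{5/3})$ and $\tilde O(n^{7/6})$, whatever the nullity.
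2. Over any field, every matrix with a bounded stencil on a cubic grid has an exact generalized inverse that is applied in $n^{4/3-1/135+o(1)}$ operations. Over $\mathbb R$, this holds for $A^+$ itself (Theorem 5.1).

The first construction, which we call *perturbed bordered factorization* (PBF), uses the tolerance in (1.2) to add small entries to the matrix instead of dropping them. We permute zeros onto the diagonal so that the matrix is strictly triangular except for a thin border, and then replace those zeros by a small number. This makes the leading block invertible with no fill. A product with the final Schur complement then costs only $O(m)$ operations, which allows its inverse to be compressed.

Both results concern arithmetic complexity. The intermediate quantities in PBF can be exponentially large, so it is not a fixed-precision method (Remark 3.6). Over a fixed finite field, the second result also bounds the number of bit operations.

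Section 2 fixes the cost model and discusses earlier work. Section 3 develops PBF, and section 4 applies it to pseudoinverse solutions and null spaces on meshes. Section 5 treats exact generalized inverses. Section 6 states the remaining limitations.

## 2. Cost model and related methods

Throughout, $\|\cdot\|$ is the 2-norm, $\sigma_r(A)$ is the smallest nonzero singular value, and $\tilde O$ hides powers of the logarithm of the matrix order.

### 2.1. Size of an operator and width of an ordering

**Definition 2.1.** A matrix $G$ has *size* at most $\mu$ if $b\mapsto Gb$ is computed by a fixed sequence of at most $\mu$ steps. Each step forms $c_1y_1+c_2y_2$, where $c_1,c_2$ are stored constants and $y_1,y_2$ are entries of $b$ or results of earlier steps.

The size bounds both the number of stored scalars and the work per application. For example, a sparse LU factorization represents $A^{-1}$ with size proportional to its number of nonzeros. The *setup cost* is the number of field operations, comparisons, and index operations needed to produce the steps.

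**Definition 2.2.** An ordering $v_1,v_2,\dots$ of the vertices of a graph has *width* at most $w$ if, for every $i$, fewer than $w$ vertices outside $\{v_1,\dots,v_i\}$ have a neighbor in that set. An ordering *for $A$* is an ordering of the bipartite graph that joins row $i$ to column $j$ when $a_{ij}\ne0$.

The least possible width is the pathwidth plus one [14]. For an ordering for $A$, we may assume $1\le w\le2n$.

We will use block elimination repeatedly. If $M=\begin{bmatrix}B&F\\E&C\end{bmatrix}$ and $B$ are nonsingular, then so is $S=C-EB^{-1}F$, and $Mx=c$ is solved by
$$
x_2=S^{-1}(c_2-EB^{-1}c_1),\qquad x_1=B^{-1}(c_1-Fx_2). \tag{2.1}
$$

### 2.2. Review of related solvers and techniques

#### 2.2.1. Elimination and compression

On three-dimensional meshes, nested dissection has $O(n^2)$ setup cost and $O(n^{4/3})$ size. For Cholesky factorization on a cubic grid without cancellation, no ordering has asymptotically less fill [16]. Alon and Yuster [1] extended nested dissection to arbitrary fields. For treewidth $\tau$, Solomonik [24] obtains implicit factorizations of matrices of any rank in $O(n\tau^{\omega-1})$ operations, where $\omega>2$ is a matrix multiplication exponent. In these methods, fast matrix multiplication lowers the setup cost but not the size of the factors.

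Nearly linear size is known under assumptions on the entries, such as uniform ellipticity [3] or Laplacian structure [15]. Those results do not cover general matrices.

#### 2.2.2. Marching and block Krylov methods

Marching methods [2] reduce a grid problem to one on a single face, provided that the couplings in the marching direction are invertible. Lemma 3.3 gives a form of marching that needs neither a grid nor invertible couplings. Replacing a few tiny pivots is familiar from static pivoting [18]. Using a small parameter to lower an operation count goes back to the approximate matrix multiplication of Bini, Capovani, Romani, and Lotti [4].

The closest earlier work is that of Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [9, 10], who factor an inverse through two block Krylov matrices. Identity (3.5) below is theirs. Applied to a nonsingular $A$ directly, it gives size $\tilde O(n\sqrt m)$, which is $\tilde O(n^{3/2})$ on a mesh. Applying it to the last Schur complement of nested dissection does not help either, because a product with that matrix, evaluated from the factors, already costs order $n^{4/3}$. Both of our constructions supply a Schur complement with a cheaper product.

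## 3. Perturbed bordered factorization for singular systems

In this section, we construct PBF and prove the following theorem.

**Theorem 3.1.** *Let $A\in\mathbb R^{n\times n}$ have rank $r\ge1$, and let $m=n+\operatorname{nnz}(A)$. Suppose we are given an ordering for $A$ of width at most $w$, numbers $\alpha\ge\|A\|$ and $0<\sigma\le\sigma_r(A)$, and a tolerance $\epsilon\in(0,1)$. A randomized algorithm with expected setup cost $\tilde O(mw)$ in exact arithmetic always returns an operator $G$ of size $\tilde O(m+w\sqrt m)$ such that*
$$
\|G-A^+\|\le\epsilon/\alpha. \tag{3.1}
$$
*A deterministic variant attains (3.1) with setup cost $O(mw+w^3)$ and size $O(m+w^2)$. The implied constants are absolute, and $r$ need not be known.*

The proof has three parts: we remove the singularity, eliminate all but $O(w)$ unknowns without fill, and compress the inverse of the remaining Schur complement. The parameters are
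$$
D=\lceil w/\sqrt m\,\rceil,\quad s=\lceil w/D\rceil,\quad t=sD,\qquad
\delta=\frac{\epsilon\sigma^2}{2\alpha},\quad \eta=\frac{\epsilon\delta^2}{4\alpha}. \tag{3.2}
$$
They satisfy $w\le t\le2w$, $s\le\lceil\sqrt m\,\rceil$, and $\eta\le\delta/2$.

### 3.1. Preliminary: the regularized augmented system

We use the standard augmented form of Tikhonov regularization [23], padded to order $N=2n+t$:
$$
\hat A=\begin{bmatrix}\delta I_n&A&0\\A^T&-\delta I_n&0\\0&0&\delta I_t\end{bmatrix}.
$$

**Lemma 3.2.** *If $\|\Delta\|\le\eta$, then $\hat A+\Delta$ is nonsingular, and the $(2,1)$ block $G$ of its inverse satisfies (3.1).*

*Proof.* The matrix $\hat A$ is symmetric, and
$$
\hat A^2=\operatorname{diag}(AA^T+\delta^2I,\ A^TA+\delta^2I,\ \delta^2I).
$$
Hence its singular values are at least $\delta$, and those of $\hat A+\Delta$ are at least $\delta/2$. It follows that
$$
\|(\hat A+\Delta)^{-1}-\hat A^{-1}\|=\|(\hat A+\Delta)^{-1}\Delta\hat A^{-1}\|\le\frac{2\eta}{\delta^2}=\frac{\epsilon}{2\alpha}.
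$$
Eliminating $y$ from $\delta y+Ax=b$ and $A^Ty-\delta x=0$ shows that the $(2,1)$ block of $\hat A^{-1}$ is $(A^TA+\delta^2I)^{-1}A^T$. By the singular value decomposition, its distance from $A^+$ is
$$
\max_{i\le r}\frac{\delta^2}{\sigma_i(\sigma_i^2+\delta^2)}\le\frac{\delta^2}{\sigma^3}=\frac{\epsilon^2\sigma}{4\alpha^2}\le\frac{\epsilon}{4\alpha}.
$$
Adding the two bounds proves (3.1). ∎

We may therefore choose any $\Delta$ of norm at most $\eta$ that makes the inverse cheap to apply.

### 3.2. Elimination without fill

**Lemma 3.3.** *In $O(m)$ operations, one can find permutation matrices $P$ and $Q$ such that*
$$
P^T\hat AQ=\begin{bmatrix}B_0&F\\E&C_0\end{bmatrix},
$$
*where $C_0$ has order $t$ and $B_0$ is strictly lower triangular.*

*Proof.* The graph of the off-diagonal entries of $\hat A$ is the bipartite graph of $A$ together with $t$ isolated vertices. Append these vertices to the given ordering, which leaves its width at most $w$, and arrange the rows in this order.

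The first $i$ rows have nonzeros in at most $i+w-1$ columns, namely their own $i$ columns and those of their outside neighbors. Scan the rows in order, and number each column when a nonzero in it is first encountered. The nonzeros of row $i$ then lie in columns $1,\dots,i+w-1$. In particular, entry $(i,j)$ is zero whenever $j\ge i+t$.

Now move the first $t$ columns to the end. Entry $(i,j)$ of the leading block of order $N-t$ is the former entry $(i,j+t)$, so it is zero for $j\ge i$. The scan takes $O(m)$ operations because $\hat A$ has $O(m)$ nonzeros. ∎

Let $W$ be the permutation matrix of order $t$ that shifts coordinates cyclically by $s$ places. For $0\le\theta\le\eta$, define
$$
M=\begin{bmatrix}B&F\\E&C_0+\theta W\end{bmatrix},\qquad B=B_0+\eta I. \tag{3.3}
$$
Then $PMQ^T=\hat A+\Delta$, where $\Delta=P\operatorname{diag}(\eta I,\theta W)Q^T$ has norm $\eta$. The *PBF operator* $G$ is the $(2,1)$ block of $QM^{-1}P^T$ in the partition of $\hat A$.

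The matrix $B$ is triangular and nonsingular, and it has $O(m)$ nonzeros. The final Schur complement is
$$
S=S_0+\theta W,\qquad S_0=C_0-EB^{-1}F. \tag{3.4}
$$
We do not store $S$. A product with it requires one forward substitution and a few sparse products, and so costs $O(m)$ operations.

### 3.3. Compressing the final Schur complement

For a $t\times s$ matrix $U$, put
$$
K_R=\begin{bmatrix}U&SU&\cdots&S^{D-1}U\end{bmatrix},\qquad
K_L=\begin{bmatrix}U^TS^{D-1}\\\vdots\\U^TS\\U^T\end{bmatrix},\qquad T=K_LSK_R.
$$
These matrices are square of order $t$. If $T$ is nonsingular, then so are its three factors, and
$$
S^{-1}=K_RT^{-1}K_L. \tag{3.5}
$$
Applying $K_L$ to a vector takes $D-1$ products with $S$. By Horner's rule, the same is true of $K_R$.

The blocks of $T$ are
$$
T_{ij}=U^TS^{D-i+j}U,\qquad 0\le i,j<D. \tag{3.6}
$$
Label each index by $(a,i)$, where $i$ is its block and $a$ is its position within the block. Let $\tilde T$ be $T$ with rows and columns sorted lexicographically by $(a,i)$. Then $\tilde T$ is an $s\times s$ array of Toeplitz matrices of order $D$.

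Let $Z$ be the lower shift matrix of order $t$. The displacement $\tilde T-Z\tilde TZ^T$ vanishes outside the $s$ rows and $s$ columns with $i=0$. It is therefore a sum of $2s$ outer products, which can be read off from the blocks (3.6) in $O(st)$ operations. We use the following known facts.

**Proposition 3.4.** *Let $Y$ be a matrix of order $t$ over a field, with $Y-ZYZ^T$ given as a sum of $q\ge1$ outer products.*

(a) [13] *If $Y$ is nonsingular, then $Y^{-1}$ is a sum of $O(q)$ products of two triangular Toeplitz matrices. By fast polynomial multiplication* [7], *it has size $\tilde O(qt)$.*

(b) [5, 21], [22, Chapter 5] *In $\tilde O(q^2t)$ operations, one can either compute such a representation or find that a leading principal minor of $Y$ is zero.*

The term $\theta W$ in (3.3) serves to make these minors nonzero.

**Lemma 3.5.** *Let $U$ consist of the first $s$ columns of $I_t$, and let $S_0$ be arbitrary. For all but at most $t^3$ values of $\theta$, every leading principal minor of $\tilde T$ is nonzero.*

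*Proof.* The block $T_{ij}$ is a polynomial in $\theta$ of degree at most $D-i+j$. Its coefficient of $\theta^{D-i+j}$ is $U^TW^{D-i+j}U$. Since $|i-j|<D$, this coefficient is $I_s$ if $i=j$ and is zero otherwise.

Consider a principal submatrix of order $p$ whose indices lie in blocks $i_1,\dots,i_p$. In its determinant, the term belonging to a permutation $\pi$ has degree at most
$$
\sum_{k=1}^p\bigl(D-i_k+i_{\pi(k)}\bigr)=pD.
$$
The coefficient of $\theta^{pD}$ in the determinant is the determinant of the coefficients identified above, which is $\det I_p=1$. Thus this minor has at most $pD$ roots. The $t$ leading minors together have at most $Dt(t+1)/2\le t^3$ roots. ∎

### 3.4. Accuracy and cost of PBF

*Proof of Theorem 3.1.* The setup proceeds as follows.

1. Compute the parameters (3.2) and the permutations of Lemma 3.3.
2. Draw $\theta$ uniformly from $\{j\eta/(2t^3):1\le j\le2t^3\}$.
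3. With $U$ as in Lemma 3.5, compute $U^TS^jU$ for $1\le j\le2D-1$.
4. Apply Proposition 3.4(b) to $\tilde T$. If it finds a zero minor, return to step 2.

By Lemma 3.5, the expected number of trials is at most two. Step 3 uses fewer than $2Ds=2t$ products with $S$, so it costs $O(mw)$. Step 4 costs $\tilde O(s^2t)=\tilde O(mw)$.

To apply $G$, use (2.1) for the matrix $M$, with $S^{-1}$ evaluated by (3.5). This takes $O(m)$ operations for (2.1), $2D-2$ products with $S$, and one application of $T^{-1}$. The size is therefore
$$
O(Dm)+\tilde O(st)=\tilde O(m+w\sqrt m).
$$
Every possible $\theta$ lies in $[0,\eta]$, so Lemma 3.2 gives (3.1).

For the deterministic variant, take $\theta=0$. The matrix $M$ is nonsingular by Lemma 3.2, and hence so is $S$. Form $S$ with $t$ products and invert it by Gaussian elimination. The setup cost is $O(mw+w^3)$, and (2.1) has size $O(m+w^2)$. ∎

**Remark 3.6.** Forward substitution with $B$ divides by $\eta$ in every row. Along a chain of $p$ dependent rows, intermediate values can grow like $\eta^{-p}$ before they cancel in (2.1). The powers in (3.6) lose further precision. The required word length can therefore grow as a power of $n$, and Theorem 3.1 implies no improvement in bit complexity. The algorithm never rounds a real number or extracts its digits, so its cost model is the usual one for approximate algebraic algorithms [4].

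**Remark 3.7.** Since the counts do not depend on $\alpha$ and $\sigma$, crude bounds suffice. One may take $\alpha=\sum_{ij}|a_{ij}|$. If $A$ has integer entries, one may take $\sigma=\alpha^{-n}$, because $\sigma_1^2\cdots\sigma_r^2$ is a positive integer.

## 4. Application to pseudoinverse solutions and null spaces

### 4.1. Inconsistent systems of arbitrary nullity

PIPIT forms bases of the left and right null spaces in order to project onto them. PBF provides both projections without a basis.

**Corollary 4.1.** *In exact arithmetic, the operator $G$ of Theorem 3.1 has the following properties.*

(a) *It is an $\epsilon$-accurate AGI with $\kappa(X)=1$.*

(b) *For every $b\in\mathbb R^n$, $\|Gb-x_{\rm PI}\|\le\epsilon\|b\|/\|A\|$.*

(c) *The operators $I-GA$ and $I-AG$ are within $\epsilon$ of the orthogonal projectors onto $\mathcal N(A)$ and $\mathcal N(A^T)$, respectively.*

(d) *For $b\in\mathcal R(A)$, each refinement step $x\leftarrow x+G(b-Ax)$ multiplies the residual norm by at most $\epsilon$.*

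*Proof.* By (3.1), $\|AG-AA^+\|\le\epsilon$ and $\|GA-A^+A\|\le\epsilon$. This proves (c). It also proves (a), with $X$ an orthogonal matrix that diagonalizes $AA^+$. Part (b) follows directly from (3.1). In (d), the residual lies in $\mathcal R(A)$ and is multiplied by $I-AG$, which agrees with $AA^+-AG$ on that subspace. ∎

### 4.2. Systems from meshes

Suppose each node of a mesh carries a bounded number of rows and columns, and a nonzero entry joins only equal or adjacent nodes. List the rows and columns node by node. An ordering of the nodes of width $w$ then gives an ordering for $A$ of width $O(w)$.

On a cubic grid in a fixed dimension $d$, with a bounded stencil, the lexicographic ordering has width $O(n^{1-1/d})$.

For an unstructured mesh, use a nested-dissection ordering in which each separator follows the two parts that it separates. Consider a prefix that ends in a given separator. Every outside neighbor of the prefix lies in that separator or in one of its ancestors. Hence the width is at most one plus the largest total size of the separators along a root-to-leaf path. This gives:

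- $w=O(n^{1/2})$ for planar meshes [17];
- $w=O(n^{2/3})$ for *well-shaped* three-dimensional meshes, meaning tetrahedral meshes of bounded aspect ratio [19];
- $w=O(\tau\log n)$ for graphs of treewidth $\tau\ge1$.

Substitution in Theorem 3.1, using the deterministic variant in the planar case, proves the following.

**Corollary 4.2.** *Let $\operatorname{nnz}(A)=O(n)$, and suppose these orderings and the bounds $\alpha,\sigma$ are given. For arbitrary entries and any $\epsilon\in(0,1)$, PBF attains (3.1) with the exact-arithmetic costs in the last two columns of Table 1.*

**Table 1.** Classical elimination for a positive definite matrix, and PBF for a matrix of any rank. PBF setup costs are expected costs.

| Pattern | Elimination setup | Elimination size | PBF setup | PBF size |
|---|---|---|---|---|
| Planar mesh | $O(n^{3/2})$ | $O(n\log n)$ | $O(n^{3/2})$ | $O(n)$ |
| Well-shaped 3D mesh | $O(n^2)$ | $O(n^{4/3})$ | $\tilde O(n^{5/3})$ | $\tilde O(n^{7/6})$ |
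| Grid, fixed $d\ge3$ | $O(n^{3-3/d})$ | $O(n^{2-2/d})$ | $\tilde O(n^{2-1/d})$ | $\tilde O(n^{3/2-1/d})$ |
| Treewidth $\tau$ | $O(n\tau^2)$ | $O(n\tau)$ | $\tilde O(n\tau)$ | $\tilde O(n+\tau\sqrt n)$ |

No entry of the table uses fast matrix multiplication. With it, the setup cost of three-dimensional nested dissection falls to $O(n^{2\omega/3})$, which is below $n^{5/3}$, but the size of its factors is unchanged.

## 5. Exact generalized inverses on three-dimensional grids

PBF divides by $\eta$, so it does not yield an exact generalized inverse in the limit. In this section, we lower the exponent $4/3$ by an exact construction.

A *grid matrix* has its rows and columns attached to the points of $\{1,\dots,L\}^3$. Each point carries at most $\nu$ rows and at most $\nu$ columns. An entry is zero unless its row and column lie at maximum-norm distance at most $\rho$. The numbers $\nu$ and $\rho$ are fixed.

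**Theorem 5.1.** *Fix a field $\mathbb F$. Every grid matrix $A$ over $\mathbb F$ has a generalized inverse of size at most $L^{4-1/45+o(1)}$. If $\mathbb F=\mathbb R$, the same bound holds for $A^+$. For a matrix of order $n=\Theta(L^3)$, the bound is $n^{4/3-1/135+o(1)}$.*

This theorem bounds the size only. We make no claim about its setup cost.

### 5.1. Preliminary: three algebraic tools

First, we may assume that $|\mathbb F|$ exceeds any fixed power of $L$. Otherwise, construct a generalized inverse $G'$ over an extension of degree $O(\log L)$. Let $\phi$ be an $\mathbb F$-linear functional on the extension with $\phi(1)=1$. Applying it entrywise gives
$$
A\,\phi(G')\,A=\phi(AG'A)=A.
$$
For $b$ over $\mathbb F$, we have $\phi(G')b=\phi(G'b)$. Each step over the extension takes $O(\log^2L)$ steps over $\mathbb F$.

Second, we use fast rectangular matrix multiplication, originating with Coppersmith [8]. By Le Gall's theorem [25], over any field,
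$$
\text{a $p\times p$ matrix can be applied to $\lceil p^{0.3}\rceil$ vectors in $p^{2+o(1)}$ operations.} \tag{5.1}
$$
The algorithm is bilinear. Once the square matrix is fixed, it has the form required in Definition 2.1.

Third, we need the unperturbed form of the compression in section 3.3.

**Lemma 5.2** (Eberly et al. [10]). *Let $S$ be nonsingular of order $p$ and size at most $\mu$, where $\mu\ge p$. If $|\mathbb F|>2p(2p+1)$, then $S^{-1}$ has size $\tilde O(\mu+p\sqrt\mu)$.*

*Proof.* Put $D=\lceil p/\sqrt\mu\,\rceil$ and $s=\lceil p/D\rceil$. Pad $S$ with an identity block to order $t=sD\le2p$, and let $U=[I_s\ \cdots\ I_s]^T$.

It is proved in [10, section 2] that, when $|\mathbb F|>t(t+1)$, there are nonsingular $Y_1,Y_2$ such that the matrices $K_L$ and $K_R$ formed from $Y_1SY_2$ and $U$ are nonsingular. Each $Y_i$ is the product of a diagonal matrix and a triangular Toeplitz matrix, so it has size $\tilde O(t)$. By (3.5) and Proposition 3.4(a), $(Y_1SY_2)^{-1}$ has size $\tilde O(D\mu+st)$. The same bound then holds for $S^{-1}=Y_2(Y_1SY_2)^{-1}Y_1$. ∎

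**Remark 5.3.** When no pivot needs to be added, the exponent $7/6$ is attained exactly. Consider a scalar seven-point stencil whose couplings in the positive third coordinate direction are all nonzero. Match each equation below the top plane to the unknown directly above it, and order by planes. The leading block $B$ is triangular and nonsingular, and the border has order $L^2$. If $S\ne0$, the inverse of a largest nonsingular submatrix of $S$, padded with zeros, is a generalized inverse of $S$; if $S=0$, take zero. Substituting it for $S^{-1}$ in (2.1) gives a generalized inverse of $A$. By Lemma 5.2, its size is $\tilde O(L^{7/2})$.

### 5.2. Sharing one dense inverse among many Schur complements

The next lemma is a matrix version of Montgomery's simultaneous inversion [20]. It replaces many stored inverses by one, at the price of processing more vectors at a time.

**Lemma 5.4.** *Let $S_1,\dots,S_k$ be nonsingular of order $p$, and let $Y_1,\dots,Y_k$ each have $q$ columns, where $kq\le p^{0.3}$. With one precomputed $p\times p$ matrix, all the products $S_j^{-1}Y_j$ can be obtained by multiplying each $S_i$ at most twice by a block of at most $kq$ vectors, and performing $p^{2+o(1)}$ further operations.*

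*Proof.* Let $R=(S_k\cdots S_1)^{-1}=S_1^{-1}\cdots S_k^{-1}$. Then
$$
S_j^{-1}=(S_{j-1}\cdots S_1)\,R\,(S_k\cdots S_{j+1}).
$$
For $i=2,\dots,k$, multiply all blocks $Y_j$ with $j<i$ by $S_i$, overwriting them. Next multiply all $k$ blocks by $R$, using (5.1). Finally, for $i=1,\dots,k-1$, multiply all blocks with $j>i$ by $S_i$. By the identity, the $j$th block has been multiplied by $S_j^{-1}$. ∎

### 5.3. The multilevel construction

*Proof of Theorem 5.1.* We may assume $A\ne0$.

*Reduction to a nonsingular matrix.* Let $A_1=AJ$ consist of a maximal set of independent columns, where $J$ is a column selection matrix. As in [1], take a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$ and form $H=A_1^T\Lambda A_1$. If $H$ is nonsingular, put
$$
G=JH^{-1}A_1^T\Lambda.
$$
Then $AGA_1=A_1$. The columns of $A_1$ span those of $A$, so $AGA=A$. It remains to bound the size of $H^{-1}$.

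By the Cauchy–Binet formula, the principal minor of $H$ on an index set $\Omega$ is
$$
\sum_{|\mathcal I|=|\Omega|}\det\bigl(A_1[\mathcal I,\Omega]\bigr)^2\prod_{i\in\mathcal I}\lambda_i.
$$
This is a nonzero polynomial of degree $O(L^3)$, since the columns in $\Omega$ are independent. We will use only $O(L^3)$ index sets, the cells defined below, and they do not depend on $\Lambda$. Over a sufficiently large field, we can choose $\Lambda$ so that all their minors are nonzero.

*Cells and skeletons.* The matrix $H$ is a grid matrix of radius $2\rho$. Merging boxes of bounded side into single points reduces its radius to one. After enlarging $L$ by at most a constant factor, we may assume that all points lie in $\{1,\dots,L-1\}^3$ and that $L=u^{45}$, with $u$ a power of two.

For a power of two $h\le L$, an *$h$-cell* consists of the indices attached to an open cube $\prod_{i=1}^3(a_ih,(a_i+1)h)$ with integer $a_i$. Distinct $h$-cells are not coupled in $H$. The single $L$-cell contains every index, and the $1$-cells are empty. A *solve in a cell* means a solve with the corresponding principal submatrix.

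When an $h$-cell is divided into $h'$-cells, its remaining indices form a *skeleton* of order $O(h^3/h')$. The Schur complement on this skeleton is nonsingular by the choice of $\Lambda$. From its definition and (2.1), we have two rules, each with $O(h^3)$ additional operations per vector:

- (i) A product with the Schur complement requires one solve in each subcell.
- (ii) A solve in the cell requires two solves in each subcell and one solve with the Schur complement.

We use the following four levels. In the rest of the proof, costs omit factors $u^{o(1)}$.

| Side | Number of subcells at the next level | Skeleton order |
|---|---|---|
| $u^{45}$ | $u^{12}$ | $O(u^{94})$ |
| $u^{41}$ | $u^{9}$ | $O(u^{85})$ |
| $u^{38}$ | $u^{9}$ | $O(u^{79})$ |
| $u^{35}$ | (leaf) | |

*Step 1. Solving in one leaf with $q\le u^{21}$ right-hand sides costs $u^{140}$.*

Put $\ell=u^{35}$, so that $q\le\ell^{0.6}$. Within the leaf, use the block LU factorization of ordinary nested dissection, halving the side at each level. When the skeleton of an $h$-cell is eliminated, it is coupled only to itself and to indices on the boundary of that cell's cube. It therefore contributes three dense blocks of dimensions $O(h^2)$: the inverse pivot block and the two off-diagonal blocks.

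Each block is used once in the forward and backward sweeps. By (5.1), applying it to $q$ vectors costs $h^4(1+q/h^{0.6})$. The total is
$$
\sum_h(\ell/h)^3\,(h^4+qh^{3.4})=O(\ell^4+q\ell^{3.4})=O(u^{140}).
$$

*Step 2. Within one $u^{41}$-cell, solving in all its $u^{38}$-cells, with $q\le u^{12}$ right-hand sides each, costs $u^{158}$.*

There are $k=u^9$ such cells. Pad their Schur complements with identity blocks to a common order $p=\Theta(u^{79})$ with $p\ge u^{79}$. Since $kq\le u^{21}\le p^{0.3}$, Lemma 5.4 applies.

By rule (i) and Step 1, multiplying one Schur complement by at most $u^{21}$ vectors costs
$$
u^9\cdot u^{140}+u^{114}\cdot u^{21}=O(u^{149}).
$$
All the products required by Lemma 5.4 thus cost $u^{158}$, and its dense part costs $p^2=O(u^{158})$. The two further rounds of leaf solves and the sparse products in rule (ii) fit within the same bound.

*Step 3. Solving in all $u^{41}$-cells, with one right-hand side each, costs $u^{170}$.*

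Apply Lemma 5.4 with $k=u^{12}$, $q=1$, and a common order $p=\Theta(u^{85})$ with $p\ge u^{85}$. By rule (i) and Step 2, multiplying one Schur complement by at most $u^{12}$ vectors costs
$$
u^{158}+u^{123}\cdot u^{12}=O(u^{158}).
$$
These products total $u^{170}$, and the dense part costs $p^2=O(u^{170})$. The remaining work in rule (ii) is also $O(u^{170})$, by Step 2.

*Step 4. The top level.*

The top Schur complement has order $O(u^{94})$. By rule (i) and Step 3, its size is $u^{170}$. By Lemma 5.2, its inverse has size
$$
u^{170}+u^{94}\cdot u^{85}=O(u^{179}).
$$
Rule (ii) and Step 3 now show that $H^{-1}$ has size at most $u^{179+o(1)}=L^{4-1/45+o(1)}$. This proves the first assertion.

*The pseudoinverse.* Over $\mathbb R$, the matrix $Y=A^TAA^T$ is a grid matrix of radius $3\rho$. Let $Y^g$ be the generalized inverse of it provided by the first assertion. With the compact singular value decomposition $A=U_r\Sigma V_r^T$, the equation $YY^gY=Y$ gives $U_r^TY^gV_r=\Sigma^{-3}$. Hence
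$$
A^TY^gA^T=V_r\Sigma^{-1}U_r^T=A^+,
$$
which is Zlobec's formula [6]. The two extra sparse products cost $O(L^3)$. ∎

## 6. Conclusions

We have shown that, in exact arithmetic, the $n^{4/3}$ cost per right-hand side of three-dimensional nested dissection is not optimal, even for arbitrary coefficients and arbitrary rank. On well-shaped meshes, PBF approximates the pseudoinverse to any prescribed accuracy with size $\tilde O(n^{7/6})$. Its cost is independent of the nullity, and it does not store the final Schur complement. On cubic grids with bounded stencils, sharing dense inverses among cells gives exact generalized inverses of size $n^{4/3-1/135+o(1)}$ over every field.

Two limitations remain. First, PBF is stable in the sense of [12], since $\kappa(X)=1$, but this is a property of the operator and not of its evaluation. We do not know whether an exponent below $4/3$ is possible for all polynomially conditioned real grid matrices with polylogarithmic word length. Second, we have no matching lower bounds. In particular, it remains open whether every three-dimensional grid matrix has a stable $\epsilon$-accurate AGI of nearly linear size.
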